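# Optimal Noisy Matrix Completion from Blockwise Observations via Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for noisy matrix completion, and for Principal Component Regression (PCR) with missing covariates, usually need every entry to have some chance of being observed. We study blockwise observations instead. Rows and columns are split into groups, each block is sampled at its own known rate, and the sampled blocks may form any connected graph. We assume Gaussian noise of known variance $\sigma^2\ge n^{-2}$, factors that are bounded and well conditioned within each group, and sampled blocks that are dense enough to be completed individually.

Treat the sampling probabilities as conductances, and let $R_{ij}$ be the effective resistance between row $i$ and column $j$. For any fixed rank and conditioning, we give a polynomial time estimator with mean squared error $O(\sigma^2R_{ij})$ on every entry, provided that $\sigma^2\max R_{ij}\le1/\mathrm{polylog}\,n$. Up to the polylogarithm, this condition is necessary for estimating all entries consistently. On entries whose factors are not small, the estimator attains the Cramér–Rao bound up to a factor $1+o(1)$. No spectral gap or bound on the diameter is needed.

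## 1 Introduction

In regression with a low-rank covariate matrix $M^*$, we observe responses $y=M^*\beta^*+\epsilon$ and noisy copies of some entries of $M^*$. PCR estimates $M^*$ and then regresses on the estimate (Agarwal et al., 2019). Its accuracy therefore depends on which entries are seen.

Bhaskara et al. (2021) ask which observation patterns allow effective recovery. As a first step they study a semirandom model, in which every entry is revealed with probability $p$ and an adversary may reveal more. That model keeps a common lower bound on all observation probabilities. We ask: *how accurately can each entry be estimated when most of the matrix has no chance of being observed?*

**Motivation for the blockwise model.** Missing data often comes in blocks. Different studies record different sets of covariates, and different cohorts are followed over different periods. A row may then be linked to a column only through long chains of observed blocks.

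Each block determines its factors up to an invertible $r\times r$ matrix, and these matrices must be aligned. One chain can be far too noisy, so many must be combined. In rank one, taking logarithms makes the alignment equations linear. In higher rank the matrices do not commute. In addition, a second-order bias at each block can accumulate along chains of polynomial length, and combining chains does not remove it.

### 1.1 Our results

The matrix is $n\times n$ of rank $r$. Its factors are bounded and well conditioned within each group. In this overview the rank and conditioning are constants; the formal bounds are polynomial in both. The groups, the sampling rates and the Gaussian noise level $\sigma\ge1/n$ are known.

**Result about matrix completion.** Join row $i$ to column $j$ by a conductance equal to the probability of observing $(i,j)$. Let $R_{ij}$ be the effective resistance between them, and let $R_{\max}=\max R_{ij}$.

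**Theorem (informal).** Suppose each sampled block has at least $(1+\sigma^2)\,\mathrm{polylog}\,n$ expected observations per row and per column. If $\sigma^2R_{\max}\le1/\mathrm{polylog}\,n$, then a polynomial time algorithm achieves
$$\mathbb E(\hat M_{ij}-M^*_{ij})^2=O(\sigma^2R_{ij})\qquad\text{for all }i,j.$$
If the factors of row $i$ and column $j$ have norms bounded below, this error is at most $1+o(1)$ times the Cramér–Rao bound. Every estimator has worst-case error $\Omega(\min\{1,\sigma^2R_{ij}\})$.

So effective resistance gives both the rate for each entry and, up to logarithms, the noise level at which recovery breaks down. Here are three examples with constant noise.

- A single block gives uniform sampling, with $R_{ij}\approx2/(np)$.
- A path of fully observed $k\times k$ blocks gives a banded pattern, with $R_{\max}\asymp1/k+n/k^3$. The critical bandwidth is $n^{1/3}$, up to logarithms.
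- If the groups form a square grid, with a fully observed $k\times k$ block on each edge, then $R_{\max}=O(1/k+k^{-2}\log n)$. Polylogarithmic $k$ suffices. Here the spectral gap is about $k/n$, and no single chain between distant groups allows consistent estimation.

**Result about PCR.** Under the same assumptions, and with response noise of variance $\gamma^2$, PCR on our estimate has mean squared error
$$O(\gamma^2r/n)+\tilde O\Big(\|\beta^*\|^2\sigma^2\sum\nolimits_{ij}R_{ij}/n\Big).$$

**Techniques.** We add imaginary noise to the observations and multiply them by random complex weights. This makes every polynomial in the data exactly unbiased. We then write the alignment problem as a linear system. When the noise is revealed block by block, its solution is a martingale up to negligible error, so bias does not accumulate.

The system needs a rough initial alignment. To obtain one, we show that a graph of small resistance can be given polylogarithmic diameter by $O(\log n)$ rounds of local shortcuts that barely change its energy.

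### 1.2 Related work

The closest work is that of Chen, Xi and Yu (2024). They show that effective resistance gives the entrywise minimax rate for additive matrices on any pattern. They treat rank one using edge-disjoint paths, with optimal rates for sufficiently dense patterns. Our result covers every rank, at the cost of the block structure.

Optimal entrywise variances are known for uniform sampling (Chen, Fan, Ma and Yan, 2019) and for staggered adoption (Yan and Wainwright, 2024). Other work on missing blocks treats one missing block (Cai et al., 2016), sequential alignment of blocks (Bishop and Yu, 2014; Zheng and Tang, 2024), or spectral aggregation of cohorts (Lei and Ross, 2023). Deterministic patterns have been studied under a spectral gap (Bhojanapalli and Jain, 2014) and, for noiseless identifiability, under connectivity (Garamvölgyi et al., 2025). We know of no earlier result giving the optimal rate or the noise threshold for general block graphs in rank two or more.

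Our alignment step is a synchronization problem. Boumal et al. (2014) express Cramér–Rao bounds for rotations through the graph Laplacian. Abbe et al. (2018) and Garban and Spencer (2022) prove recovery on lattices without logarithmic losses. Theorem 3 below loses logarithms and needs each edge to be individually accurate, but it applies to every graph.

Removing bias with imaginary Gaussian noise is due to Stefanski (1989). Our shortcuts use ball growing (Awerbuch, 1985) and the sampling principle of Spielman and Srivastava (2011).

Our sampling model is incomparable with the semirandom models of Bhaskara et al. (2021) and Kelner et al. (2024). Theorem 2(b) shows that our guarantee cannot hold against an adversary who sees the noise. It uses the selection argument of Ma et al. (2024).

## 2 Notation and preliminaries

Let $L=\log n$, with $n$ sufficiently large, and let $\mu\ge2$ be the regularity parameter defined below. The symbol $\Lambda$ denotes a quantity at most $(\mu L)^{O(1)}$, and may change between occurrences. Its exponent never depends on the constants $C,c_0,c_1$ in our hypotheses. Running times count arithmetic operations.

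**High probability.** This means probability $1-n^{-\omega(1)}$. For a random matrix $N$, let $\mathsf m(N)=(\mathbb E\|N\|^{k_0})^{1/k_0}$, where $k_0=2\lceil L^2\rceil$. Then $\|N\|\le4\,\mathsf m(N)$ except with probability $4^{-k_0}$.

We use Rosenthal's inequality, Wedin's theorem, and the matrix Bernstein and Chernoff inequalities (Tropp, 2012). We also use the following consequence of Burkholder (1988).

> **(B)** If a martingale in a Hilbert space starts at zero and its squared increments sum to at most $b^2$, then its norm stays below $O(L^2b)$ with high probability.

**Networks.** A graph $G$ with conductances $c_e$ has energy $\mathcal E_G(\phi)=\sum_{e=ab}c_e(\phi_a-\phi_b)^2$. Its effective resistance
$$R_{vv'}=\max_\phi\ (\phi_v-\phi_{v'})^2/\mathcal E_G(\phi)$$
is a metric. Foster's identity states that $\sum_ec_eR_e$ is the number of vertices minus one when $G$ is connected. The Schur complement on a set of terminals is the network whose energy is the least energy of an extension to $G$. It preserves resistances between terminals. See Lyons and Peres (2016).

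### 2.1 Model for blockwise matrix completion

Let $M^*=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have rows $u_i^T$ and $v_j^T$. The rows are partitioned into groups, and so are the columns. Group $a$ has size $n_a$.

We call $M^*$ **$\mu$-regular** if all $u_i,v_j$ have norm at most $\mu$, and the factor matrix $U_a$ or $V_a$ of every group has least singular value at least $\sqrt{n_a}/\mu$. This forces $r\le\mu^4$. The entry $(i,j)$ is **nondegenerate** if $\|u_i\|,\|v_j\|\ge1/\mu$.

Each entry of block $(a,b)$ is observed independently with probability $p_{ij}=p_{ab}\in[0,1]$, with independent $\mathcal N(0,\sigma^2)$ noise. The block is *sampled* if $p_{ab}>0$.

The **block graph** has the groups as vertices, the sampled blocks as edges, and conductances $p_{ab}n_an_b$. We assume it is connected and write $\bar R_{ab}$ for its resistances. Let $d_i=\sum_jp_{ij}$ and $d_j=\sum_ip_{ij}$. For $i\in a$ and $j\in b$,
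$$R_{ij}=\frac{1-1/n_a}{d_i}+\bar R_{ab}+\frac{1-1/n_b}{d_j}\ \asymp\ \frac1{d_i}+\bar R_{ab}+\frac1{d_j}.\tag{1}$$
The equality holds because a vector of sum zero supported on one group is an eigenvector of the Laplacian. The comparison uses $R_{ij}\ge\max\{1/d_i,1/d_j\}$.

Let $\mathcal T=\{\dot UV^T+U\dot V^T\}$ be the tangent space, and put
$$\|Z\|_p^2=\sum_{k,l}p_{kl}|Z_{kl}|^2,\qquad \mathcal V_{ij}=\max\{Z_{ij}^2: Z\in\mathcal T,\ \|Z\|_p\le1\}.$$
The Fisher information in direction $Z$ is $\|Z\|_p^2/\sigma^2$. So $\sigma^2\mathcal V_{ij}$ is the **Cramér–Rao bound** for $M^*_{ij}$.

### 2.2 The PCR model

We also observe $y=M^*\beta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\gamma^2I)$ is independent of everything else. The loss is $\mathrm{MSE}(\hat\beta)=\|M^*\hat\beta-M^*\beta^*\|^2/n$.

## 3 Matrix completion from blockwise observations

**Parameter choices and assumptions.** Let $\eta=(\mu L)^{-C}$ for a large absolute constant $C$. For the upper bound we assume $\sigma\ge1/n$ and
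$$p_{ab}\min\{n_a,n_b\}\ge(1+\sigma^2)/\eta\quad\text{for every sampled block},\tag{2}$$
$$\sigma^2R_{\max}\le\eta.\tag{3}$$
The algorithm is given the groups, the $p_{ab}$, and $r,\mu,\sigma$.

**Theorem 1.** *Let $M^*$ be $\mu$-regular. Under the assumptions above, a randomized polynomial time algorithm outputs $\hat M$ with the following properties.*

1. *With high probability, $|\hat M_{ij}-M^*_{ij}|\le\Lambda\sigma\sqrt{R_{ij}}$ for all $i,j$.*
2. *For all $i,j$, we have $\mathbb E(\hat M_{ij}-M^*_{ij})^2\le\mu^{O(1)}\sigma^2R_{ij}$.*
3. *If $(i,j)$ is nondegenerate, then*
$$\mathbb E(\hat M_{ij}-M^*_{ij})^2\le(1+O(1/L))\,\sigma^2\mathcal V_{ij},$$
*and $(\hat M_{ij}-M^*_{ij})/(\sigma\sqrt{\mathcal V_{ij}})$ converges in law to $\mathcal N(0,1)$ as $n\to\infty$.*

**Theorem 2.** *Let $M^*$ be $\mu$-regular and let $(i,j)$ be nondegenerate. Conditions (2) and (3) are not assumed.*

*(a) There is a $2\mu$-regular $M'$ such that every estimator of entry $(i,j)$ has mean squared error $\Omega(\mu^{-8}\min\{1,\sigma^2R_{ij}\})$ under $M^*$ or under $M'$.*

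*(b) Suppose all $p_{ab}\le1/2$, and an adversary who sees the true and noisy matrices may reveal further entries. Then (a) holds with $R_{ij}$ replaced by $D^2/L$, where $D$ is the hop distance between the groups of $i$ and $j$.*

Call a complex random vector $N$ **balanced** if $\mathbb Ef(N)=f(0)$ for every polynomial $f$ in its coordinates, with no complex conjugates. Independent balanced vectors are jointly balanced, and linear images of balanced vectors are balanced.

**Lemma 1.** *Suppose $z\sim\mathcal N(m,\sigma^2)$ is observed with probability $p>0$, independently of its value. Given $m_0$ with $|m_0-m|\le\delta$, we can generate $\tilde z$ such that $\tilde z-m$ is balanced and*
$$\mathbb E|\tilde z-m|^2=O((\sigma+\delta)^2/p).$$
*Conditionally on the data, $\tilde z$ has mean $m_0+p^{-1}\mathbf 1_{\rm observed}(z-m_0)$.*

*Proof.* Draw $z'\sim\mathcal N(0,\sigma^2)$ and set
$$\tilde z=m_0+\alpha\,(z+\mathrm iz'-m_0).$$
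If $z$ is unobserved, let $\alpha=0$. Otherwise draw $\alpha$ on the circle of radius $2/p$, with density $(P(\alpha)-1+p)/p$ relative to the uniform law. Here
$$P(\alpha)=\frac{4/p^2-1}{|\alpha-1|^2}$$
is the Poisson kernel at the point $1$. This is a valid density because $P\ge(2-p)/(2+p)\ge1-p$.

Poisson's formula gives $\mathbb E\alpha^k=1$ for all $k\ge1$. The variable $z-m+\mathrm iz'$ is rotation invariant, so $\mathbb E(z+\mathrm iz'-m_0)^k=(m-m_0)^k$. Hence $\mathbb E(\tilde z-m_0)^k=(m-m_0)^k$ for all $k$, which proves balance. The other claims follow from $\mathbb E|\alpha|^2=4/p$ and $\mathbb E[\alpha\mid\text{observed}]=1/p$. □

The core of the proof is a synchronization theorem. Let $G$ be a connected graph on at most $2n$ vertices, with oriented edges and known conductances $c_e$. Each vertex has an unknown real $r\times r$ matrix $g_v$, with $\|g_v\|,\|g_v^{-1}\|\le2\mu$. A **round** of measurements consists of
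$$Y_e=g_ag_b^{-1}+N_e\qquad(e=ab),$$
where the $N_e$ are independent and balanced, with $\mathsf m(N_e)\le c_e^{-1/2}$. For a given round, let $\theta$ minimize
$$\sum_{e=ab}c_e\,\|g_a(\theta_a-\theta_b)g_b^{-1}-N_e\|_F^2.\tag{4}$$
Thus $\theta$ is the error of least squares in the model linearized at the truth.

**Theorem 3.** *Suppose all $1/c_e$ and all resistances $R_{vv'}$ of $G$ are at most $\rho_0\le(\mu L)^{-c_0}$, for a large constant $c_0$. From $O(L)$ independent rounds we can compute, in polynomial time, matrices $\hat X_{vv'}$ such that with high probability, for all $v,v'$,*
$$\hat X_{vv'}-g_vg_{v'}^{-1}=g_v(\theta_v-\theta_{v'})g_{v'}^{-1}+O(\Lambda\sqrt{\rho_0R_{vv'}}),$$
*and both sides are $O(\Lambda\sqrt{R_{vv'}})$. Here $\theta$ refers to the last round.*

### 3.1 Proof of Theorem 3

We first show how to improve a rough alignment. Fix a root $o$ and replace each $g_v$ by $g_vg_o^{-1}$, so that $g_o=I$. This changes none of the quantities in the theorem.

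Given real estimates $q_v$ of the $g_v$, we solve for complex matrices $x_v$, with $x_o=I$, such that
$$\sum_{e=ab}c_e\,\big\langle q_a(\phi_a-\phi_b)q_b^{-1},\ (x_a-Y_ex_b)q_b^{-1}\big\rangle=0\tag{5}$$
for every real matrix field $\phi$ with $\phi_o=0$. Here $\langle A,B\rangle=\operatorname{tr}A^TB$. This is a square linear system.

**Claim 1.** Let $\varepsilon\le(\mu L)^{-c_1}$, for a large constant $c_1$. Suppose the $q_v$ are independent of the round, $\|q_v-g_v\|\le\varepsilon$, and all $R_{vv'}\le\varepsilon^2$. Then with high probability (5) has a unique solution, and for all $v,v'$,
$$x_vx_{v'}^{-1}-g_vg_{v'}^{-1}=g_v(\theta_v-\theta_{v'})g_{v'}^{-1}+O(\Lambda\varepsilon\sqrt{R_{vv'}})=O(\Lambda\sqrt{R_{vv'}}).$$
The factor $\Lambda$ does not depend on $\varepsilon$.

*Proof of Claim 1.* On fields that vanish at $o$, define
$$(J\phi)_e=\sqrt{c_e}\,g_a(\phi_a-\phi_b)g_b^{-1}.$$
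By the definition of resistance,
$$\|\phi_v-\phi_{v'}\|_F\le\mu^{O(1)}\sqrt{R_{vv'}}\,\|J\phi\|.\tag{6}$$

Define $J_1$ by replacing both $g_a$ and $g_b$ with $q_a$ and $q_b$. Define $J_2$ by replacing only $g_b$. Then $\|(J_k-J)\phi\|\le\Lambda\varepsilon\|J\phi\|$ for $k=1,2$. In coordinates where $J$ is an isometry, we see that $T=(J_1^TJ_2)^{-1}J_1^T$ exists and that
$$\|J(T-J^+)\|\le\Lambda\varepsilon.\tag{7}$$
View $T$ as an array of $r^2\times r^2$ blocks $T_{ve}$, with $T_{oe}=0$. By (6) and (7), for a fixed $\Lambda_0\le\Lambda$,
$$\sum_e\|T_{ve}-T_{v'e}\|_F^2\le\Lambda_0^2R_{vv'}.$$

Substitute $x_v=g_vh_v$. For $e=ab$, write $b(e)=b$, and let $Z_e$ be the linear map $H\mapsto\sqrt{c_e}\,N_eg_bHq_b^{-1}$. The $Z_e$ are independent and balanced, with $\mathsf m(Z_e)\le\Lambda_1$ for a fixed $\Lambda_1\le\Lambda$. System (5) becomes
$$h_v=I+\sum_eT_{ve}Z_eh_{b(e)}.$$

*Revealing one edge at a time.* Number the edges $1,2,\dots$. For a source $w$, let $h^t+T^tw$ be the solution of
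$$h_v=I+\sum_eT_{ve}\big(\mathbf 1_{e\le t}\,Z_eh_{b(e)}+w_e\big).$$
Thus $h^0_v=I$ and $T^0=T$. At step $e$, put $b=b(e)$, $B=T^{e-1}_{be}$ and $\tilde Z_e=Z_e(I-BZ_e)^{-1}$. As long as these inverses exist, the system stays uniquely solvable. Solving first for $h_b$ gives
$$h_v^e=h_v^{e-1}+T_{ve}^{e-1}\tilde Z_e\,h_b^{e-1},\qquad T^e_{ve'}=T^{e-1}_{ve'}+T^{e-1}_{ve}\tilde Z_e\,T^{e-1}_{be'}.\tag{8}$$

For the analysis, set $\tilde Z_e=0$ when $\|Z_e\|>4\Lambda_1$. With high probability this never happens. If $\|B\|\le1/(8\Lambda_1)$, then
$$\|\tilde Z_e\|\le8\Lambda_1,\qquad\big\|\mathbb E[\tilde Z_e\mid Z_1,\dots,Z_{e-1}]\big\|=n^{-\omega(1)}.\tag{9}$$
To see the second bound, expand $\tilde Z_e$ in the terms $Z_e(BZ_e)^k$. Those with $k\ge k_0/2$ contribute $O(\Lambda_12^{-k_0/2})$. Each remaining term has mean zero before truncation, by balance. By Cauchy–Schwarz, truncation changes its mean by at most $\Lambda_18^{-k}2^{-k_0}$. So the increments in (8) are martingale differences, up to a negligible drift.

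*Controlling the coefficients.* For a pair $v,v'$, let $D^t$ be the vector whose $e$-th block is
$$D^t_e=T_{ve}^{\min\{t,e-1\}}-T_{v'e}^{\min\{t,e-1\}}.$$
This block is frozen just before edge $e$ is revealed. Call its final value $\beta_e$.

Stop the process when $\|D^t\|>2\Lambda_0\sqrt{R_{vv'}}$ for some pair, or when $\|h^t_v-I\|_F>1$ for some $v$. Before that time, the pair $(b,o)$ gives
$$\sum_{e'\ge e}\|T^{e-1}_{be'}\|_F^2\le4\Lambda_0^2\varepsilon^2.$$
In particular, (9) applies. Also $\sum_{e\le t}\|\beta_e\|_F^2\le4\Lambda_0^2R_{vv'}$ up to and including the stopping time, since these $\beta_e$ are blocks of $D^{t-1}$.

By (8), step $e$ changes $D$ by at most $\Lambda\varepsilon\|\beta_e\|_F$. It changes $h_v-h_{v'}$ by at most $\Lambda\|\beta_e\|_F$. So (B) gives, with high probability,
$$\|D^t-D^0\|\le\Lambda\varepsilon\sqrt{R_{vv'}},\qquad\|h^t_v-h^t_{v'}\|_F\le\Lambda\sqrt{R_{vv'}}\tag{10}$$
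for all pairs, up to and including the stopping time. Since $h_o^t=I$ and $c_1$ is large, these bounds show that the process never stops.

*The leading term.* We have $h_v-h_{v'}=\sum_e\beta_e\tilde Z_eh^{e-1}_{b(e)}$. Compare this with $\sum_eD^0_eZ_e(I)$, truncating $Z_e$ as before. While (10) holds, the $e$-th terms differ by at most
$$\Lambda\big(\|\beta_e-D^0_e\|_F+\varepsilon\|\beta_e\|_F\big).$$
Stop if (10) fails, and apply (B). The two sums differ by $O(\Lambda\varepsilon\sqrt{R_{vv'}})$.

Finally, replace $T$ by $J^+$ and $Z_e(I)$ by $\sqrt{c_e}N_e$. By (6), (7) and (B), this costs another $O(\Lambda\varepsilon\sqrt{R_{vv'}})$. The resulting sum is $\theta_v-\theta_{v'}$. The claim now follows from
$$x_vx_{v'}^{-1}-g_vg_{v'}^{-1}=g_v(h_v-h_{v'})h_{v'}^{-1}g_{v'}^{-1}$$
and $h_{v'}=I+O(\Lambda\varepsilon)$. □

If $G$ had polylogarithmic diameter, products along paths would supply the $q_v$. The next claim reduces to that case. Put $\rho=L^3\rho_0$.

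**Claim 2.** In randomized polynomial time we can construct networks $G=G_0\subseteq\dots\subseteq G_m$ on the same vertex set, with $m=O(L)$, and vertex partitions $\mathcal P_0,\dots,\mathcal P_m$, such that:

1. For each $P\in\mathcal P_l$, the induced graph $G_l[P]$ has hop diameter $O(L^6)$. The partition $\mathcal P_m$ has one part.
2. The edges added in $G_{l+1}$ have conductance $1/\rho$ and lie inside parts of $\mathcal P_l$. Those added inside $P$ have total energy at most $O(L^{-2})\,\mathcal E_{G_l[P]}(\phi)$, for every $\phi$.

*Proof of Claim 2.* The added edges will form a rooted spanning forest, of depth at most $l$ at stage $l$. Call the roots *terminals*. Initially every vertex is a terminal.

Let $\nu$ be the number of terminals, and let $\ell=\lceil L^4\rceil$. If $\nu\le\ell$, stop with the one-part partition. Otherwise we reduce $\nu$ by a tenth as follows. There are therefore $O(L)$ stages.

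*Partitioning.* Contract each tree to a node. Repeatedly choose a remaining node, and consider balls around it in the remaining graph. Take the least $k\ge0$ with
$$|\mathrm{Ball}((2k+2)\ell)|\le1.01\,|\mathrm{Ball}(2k\ell)|,$$
and remove $\mathrm{Ball}((2k+1)\ell)$ as a part. We have $k=O(L)$, so undoing the contraction gives property 1.

Call a terminal *padded* if its ball of radius $\ell$ in the contracted graph lies in one part. For an unpadded terminal, consider the first removed part that meets this ball. The terminal lies in that part's annulus $\mathrm{Ball}((2k+2)\ell)\setminus\mathrm{Ball}(2k\ell)$. Hence at least $0.99\nu$ terminals are padded.

*Degrees.* Let $H_P$ be the Schur complement of $G_l[P]$ on its terminals. We show that a padded terminal $t\in P$ has weighted degree at least $d=\Omega(1/\rho_0)$ in $H_P$.

This degree is the least energy in $G_l[P]$ of a function $\psi$ equal to $1$ at $t$ and $0$ at the other terminals. Let $A$ be the connected component of $\{\psi>1/2\}$ containing $t$. There are two cases.

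- Suppose $A$ meets at least $\ell$ trees. In $\ell-1$ disjoint trees, $\psi$ then drops by $1/2$ along a path of $O(L)$ added edges. Its energy is $\Omega(\ell/(L\rho))=\Omega(1/\rho_0)$.
- Suppose $A$ meets fewer than $\ell$ trees. Padding puts every neighbor of $A$ inside $P$. So the energy of $(\psi-1/2)\mathbf 1_A$ on all of $G$ is at most $\mathcal E_{G_l[P]}(\psi)$. This function equals $1/2$ at $t$ and vanishes somewhere, so its energy is at least $1/(4\rho_0)$.

*Adding edges.* Each padded terminal independently picks a neighbor in its $H_P$, with probability proportional to conductance. By Foster's identity, the effective resistances of the picks have expected sum at most $2\nu/d$. Discard picks whose effective resistance exceeds $20/d$. In expectation, at most $\nu/10$ are discarded.

Color the terminals red or blue uniformly at random, and keep the remaining picks that go from red to blue. More than $\nu/5$ are kept in expectation, so at least $\nu/10$ are kept with constant probability.

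Condition on the colors, and give the kept picks in $P$ unit conductance. They are independent. Each has energy at most $(20/d)\mathcal E_{H_P}$, and their expected total is at most $(2/d)\mathcal E_{H_P}$. By matrix Chernoff, with probability at least $1-n^{-3}$ their total is at most
$$O(L/d)\,\mathcal E_{H_P}\le O(L\rho_0)\,\mathcal E_{G_l[P]}.$$
Dividing by $\rho$ gives property 2.

These conditions can be checked, so we repeat the random choices until they hold in all parts. We then add the kept edges, hanging each red root below the blue root it picked. Depth increases by at most one. □

**Combining the claims.** We maintain a real estimate of $g_vg_{v'}^{-1}$ for every edge of $G_l$, with error at most $\Lambda_2\sqrt\rho$. The factor $\Lambda_2\le\Lambda$ is the same at every stage. For $G_0$, take the real parts of one round.

Fix $P\in\mathcal P_l$ and set $Q_l=P$. For $k=l-1,\dots,0$, let $Q_k$ be the union of the parts of $\mathcal P_k$ that meet $Q_{k+1}$. The parts are disjoint, so property 2 gives
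$$\mathcal E_{G_{k+1}[Q_{k+1}]}\le(1+O(L^{-2}))\,\mathcal E_{G_k[Q_k]}.$$
Therefore
$$\mathcal E_{G_k[Q_k]}\le2\,\mathcal E_{G[Q_0]}\qquad(0\le k\le l).\tag{11}$$

By property 1, every vertex of $Q_0$ reaches a fixed root $o\in P$ in $O(L^7)$ hops along edges of the graphs $G_k[Q_k]$. By (11), each such hop has effective resistance at most $2\rho$ in $G[Q_0]$. Hence $G[Q_0]$ is connected, and all its resistances are $O(L^7\rho)$.

Multiply the stored estimates, or their inverses, along these paths. Each factor has the form $g_v(I+O(\Lambda\sqrt\rho))g_{v'}^{-1}$, so the intermediate $g$'s cancel. The products $q_v$ are within $\Lambda\sqrt\rho$ of $g_vg_o^{-1}$.

Apply Claim 1 to $G[Q_0]$, with a fresh round and $\varepsilon=\Lambda\sqrt{\rho_0}$. By property 2 and (11), every edge added inside $P$ has effective resistance at most $\rho$ in $G[Q_0]$. So $\operatorname{Re}(x_vx_{v'}^{-1})$ estimates it within $\Lambda_2\sqrt\rho$. Errors do not compound across stages, because this bound in Claim 1 does not involve $\varepsilon$.

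One round serves all parts of a stage. At stage $m$ we have $G[Q_0]=G$, and Claim 1 gives the theorem. □

### 3.2 Proof of Theorem 1

**Independent copies.** Let weights $\lambda_t>0$ sum to one. From our data we can simulate independent data sets with sampling rates $\lambda_tp_{ab}$ and noise variances $\sigma^2/\lambda_t$.

Indeed, the union of such masks has rate at most $p_{ab}$. It can be obtained by thinning our mask, and then split according to its conditional law. For the values, if $z_t\sim\mathcal N(m,\sigma^2/\lambda_t)$ are independent, then $\sum\lambda_tz_t\sim\mathcal N(m,\sigma^2)$ is sufficient for $m$. So we can draw the $z_t$ given the observed value.

We use one *main copy* of weight $1-1/L$, and divide the remaining weight equally among $O(L^2)$ auxiliary copies.

**Bases for the groups.** By matrix Bernstein and (2), the inverse probability weighted observations of a sampled block are within $\Lambda\sqrt{\eta n_an_b}$ of $M^*_{ab}$ in operator norm. The $r$-th singular value of $M^*_{ab}$ is at least $\sqrt{n_an_b}/\mu^2$. So by Wedin's theorem, one copy gives every group an orthonormal basis within Frobenius distance $\Lambda\sqrt\eta$ of some orthonormal basis $S_a^*$ for the column space of its factor matrix.

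The rows of $S_a^*$ have norm at most $\mu^2/\sqrt{n_a}$. Clip the estimated rows to this norm, which does not increase the distance, and take the polar factor. This gives $S_a$ with orthonormal columns, rows of norm at most $2\mu^2/\sqrt{n_a}$, and
$$\|S_a-S_a^*\|\le\Lambda\sqrt\eta.\tag{12}$$

For a row $i\in a$ and a column $j\in b$, put
$$g_a=\frac{S_a^TU_a}{\sqrt{n_a}},\quad g_b^{-1}=\frac{V_b^TS_b}{\sqrt{n_b}},\quad X_{ab}=g_ag_b^{-1},\quad f_i=u_i^Tg_a^{-1},\quad f_j=g_bv_j.$$
The $g$'s and their inverses have norm at most $2\mu$. The identity $M^*_{ij}=f_iX_{ab}f_j$ is exact, although the bases are approximate.

**One pass.** Suppose we have a real estimate $M^0$ with entrywise error at most $\delta$ on the sampled blocks. Put $s=\sigma+\delta$. Assume that $s^2R_{\max}\le\Lambda\eta$, and that $s^2\le\Lambda\eta\,p_{ab}n_an_b$ for every sampled block.

Apply Lemma 1 to every entry of the sampled blocks in a fresh copy. This gives $\tilde M=M^*+N$ on those blocks. Form
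$$Y_{ab}=\frac{S_a^T\tilde M_{ab}S_b}{\sqrt{n_an_b}},\qquad y_{ib}=\frac{\tilde M_{ib}S_b}{\sqrt{n_b}},$$
where $\tilde M_{ib}$ is the part of row $i$ in group $b$. Their means are $X_{ab}$ and $f_iX_{ab}$.

The errors $Y_{ab}-X_{ab}$ are independent and balanced. By Rosenthal's inequality and the bound on the rows of the bases,
$$\mathsf m(Y_{ab}-X_{ab})\le\Lambda s/\sqrt{p_{ab}n_an_b}.$$
So Theorem 3 applies to the block graph, with its conductances divided by a common factor $\Lambda s^2$, and with $\rho_0=\Lambda\eta$. Using $O(L)$ copies, it gives $\hat X_{ab}$ for all pairs of groups.

Let $K_{ab}$ be the real part of $Y_{ab}$ in the first round. Using the last round, set
$$\hat f_i=\Big(\sum_bp_{ab}n_b\,y_{ib}K_{ab}^T\Big)\Big(\sum_bp_{ab}n_b\,Y_{ab}K_{ab}^T\Big)^{-1}.$$
Define $\hat f_j$ symmetrically. The pass outputs $\operatorname{Re}(\hat f_i\hat X_{ab}\hat f_j)$.

The difference $\hat f_i-f_i$ is given by the same formula, with $y_{ib}-f_iY_{ab}$ in place of $y_{ib}$. Its numerator is linear in $N$, and is $O(\Lambda s\sqrt{d_i})$ with high probability by Rosenthal's inequality. Both $K_{ab}$ and $Y_{ab}$ are within $\Lambda\sqrt\eta$ of $X_{ab}$, and $K$ is independent of the last round. Therefore $\hat f_i-f_i=\dot f_i+O(\Lambda s\sqrt{\eta/d_i})$, where
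$$\dot f_i=\Big(\sum_bp_{ab}n_b(y_{ib}-f_iY_{ab})X_{ab}^T\Big)\Big(\sum_bp_{ab}n_bX_{ab}X_{ab}^T\Big)^{-1}.\tag{13}$$

Combine this with Theorem 3 and (1). With high probability, the error of the pass at every $(i,j)$ is
$$\operatorname{Re}F_S(N)+O(\Lambda s\sqrt{\eta R_{ij}})=O(\Lambda s\sqrt{R_{ij}}).\tag{14}$$
Here $F_S$ is the following linear functional of the last round's noise:
$$F_S(N)=\dot f_iX_{ab}f_j+f_i\,g_a(\theta_a-\theta_b)g_b^{-1}f_j+f_iX_{ab}\dot f_j.$$

**Claim 3.** Let $F^*(N)$ be the $(i,j)$ entry of the $\|\cdot\|_p$-projection of $N$ onto $\mathcal T$. For every $N$,
$$|F_S(N)-F^*(N)|\le\Lambda\sqrt{\eta R_{ij}}\,\|N\|_p.$$
Moreover,
$$\mu^{-4}\|u_i\|^2\|v_j\|^2R_{ij}\le\mathcal V_{ij}\le\mu^{O(1)}R_{ij}.\tag{15}$$

*Proof of Claim 3.* First take $S=S^*$. Every tangent direction can be written as
$$\dot U_a=U_a\theta_a+A_ag_a,\qquad\dot V_b^T=-\theta_bV_b^T+g_b^{-1}B_b,$$
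with $S_a^TA_a=0$ and $B_bS_b=0$. On block $(a,b)$, the tangent matrix is then
$$Z_{ab}=\sqrt{n_b}\,A_aX_{ab}S_b^T+\sqrt{n_an_b}\,S_ag_a(\theta_a-\theta_b)g_b^{-1}S_b^T+\sqrt{n_a}\,S_aX_{ab}B_b.$$
The three terms are orthogonal, so the projection separates into three least squares problems. The problem for $\theta$ is (4). Row $i$ of the solution $A_a$ is (13), because $f_i/\sqrt{n_a}$ is row $i$ of $S_a^*$. Columns are symmetric. Hence $F_{S^*}=F^*$.

Orthogonality and (6) also give
$$|Z_{ij}|\le\mu^{O(1)}\big(d_i^{-1/2}+\bar R_{ab}^{1/2}+d_j^{-1/2}\big)\|Z\|_p.$$
With (1), this proves the upper bound in (15).

Now replace $S^*$ by $S$. By (12), the matrices $g,X,f$ change by at most $\Lambda\sqrt\eta$. So do the operator norms of the differences between the two versions of the compression maps, such as $N_{ab}\mapsto S_a^TN_{ab}S_b$.

By Cauchy–Schwarz, (13) changes by at most $\Lambda\sqrt{\eta/d_i}\,\|N\|_p$, and likewise for $\dot f_j$. By (6) and (7), applied to the two versions of $J$, the middle term of $F_S$ changes by at most $\Lambda(\eta\bar R_{ab})^{1/2}\|N\|_p$. This proves the first assertion.

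For the lower bound, let $W=u_iv_j^T/(\|u_i\|\|v_j\|)$. For any function $\phi$ on rows and columns, the matrix $Z_{kl}=(\phi_k-\phi_l)u_k^TWv_l$ lies in $\mathcal T$. It satisfies
$$\|Z\|_p^2\le\mu^4\sum p_{kl}(\phi_k-\phi_l)^2,\qquad Z_{ij}=(\phi_i-\phi_j)\|u_i\|\|v_j\|.$$
Maximize over $\phi$. □

**Algorithm 1: Blockwise completion**

1. Compute the bases $S_a$, and set $M^0=0$.
2. On each sampled block separately, run $O(L)$ passes, each time replacing $M^0$ by the output.
3. Run one pass on the whole block graph, using the main copy for the last round.
4. Perform that last round $\lceil L\rceil$ times, with fresh randomness in Lemma 1. Average the outputs and clip them to $[-2\mu^2,2\mu^2]$.

If a required inverse does not exist, output zero.

By (1) and (2), a block taken alone has resistances at most $2\eta/(1+\sigma^2)$. So passes are valid in step 2, starting from $\delta=\mu^2$. By (14), each pass replaces $\delta$ by at most $(\sigma+\delta)/(2L)$. Since $\sigma\ge1/n$, step 2 ends with $\delta\le\sigma/L$. Conditions (2) and (3) then justify step 3, and (14) proves part 1.

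Let $\bar N$ be the average of the noise matrices in step 4. Its entries are independent and centered. Write $\lambda=1-1/L$, and let $\Omega$ and $E$ be the mask and Gaussian noise of the main copy. Lemma 1 and $\delta\le\sigma/L$ give
$$\bar N_{kl}=\frac{\mathbf 1_{kl\in\Omega}}{\lambda p_{kl}}E_{kl}+N'_{kl},\qquad\mathbb E|N'_{kl}|^2=O\Big(\frac{\sigma^2}{Lp_{kl}}\Big),$$
where the two terms are centered and uncorrelated.

Write $F^*(N)=\sum p_{kl}\xi_{kl}N_{kl}$, where $\xi\in\mathcal T$ and $\|\xi\|_p^2=\mathcal V_{ij}$. Then
$$\mathbb E|F^*(\bar N)|^2=(1+O(1/L))\,\sigma^2\mathcal V_{ij}.$$
By (14) and Claim 3, the error $\hat M_{ij}-M^*_{ij}$ differs from $\operatorname{Re}F^*(\bar N)$ by a term of mean square at most $\Lambda\eta\sigma^2R_{ij}$. Failure events contribute negligibly because of clipping. For large $C$, this mean square is at most $\sigma^2R_{ij}/(\mu^8L^2)$. Together with (15), this proves part 2 and the bound in part 3.

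For normality, the same estimates show that a nondegenerate entry has error
$$\lambda^{-1}\sum_{kl\in\Omega}\xi_{kl}E_{kl}+o(\sigma\sqrt{\mathcal V_{ij}})$$
in mean square. Given $\Omega$, the sum is Gaussian with variance $\lambda^{-3}\sigma^2\sum_\Omega\xi_{kl}^2$. On sampled blocks,
$$\xi_{kl}^2\le\mathcal V_{kl}\mathcal V_{ij}\le\Lambda\eta\,\mathcal V_{ij}.$$
Chebyshev's inequality therefore gives $\sum_\Omega\xi_{kl}^2/\mathcal V_{ij}\to1$ in probability. This completes the proof. □

### 3.3 Proof of Theorem 2

Take $W$ as in Claim 3. Let $\phi$ be a function on rows and columns with values in $[0,1]$, such that $\phi_i=1$ and $\phi_j=0$. For $0<t\le1/(4\mu^2)$, define
$$M'_{kl}=\big(u_k^Te^{t\phi_kW}\big)\big(e^{-t\phi_lW}v_l\big).$$
Each factor vector moves by at most $2t\mu$, so $M'$ is $2\mu$-regular. Also,
$$|M'_{kl}-M^*_{kl}|\le2t\mu^2|\phi_k-\phi_l|,\qquad M'_{ij}-M^*_{ij}\ge t/(2\mu^2).$$
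If the two laws of the data are within total variation distance $1/2$, then every estimator has mean squared error $\Omega(t^2/\mu^4)$ under one of them.

For (a), let $\phi$ be the electrical potential, whose energy is $1/R_{ij}$. Take $t=\min\{1,\sigma\sqrt{R_{ij}}\}/(4\mu^2)$. The Kullback–Leibler divergence is at most
$$2t^2\mu^4/(\sigma^2R_{ij})\le1/8.$$
Pinsker's inequality completes the argument.

For (b), let $\phi=(1-\mathrm{dist}/D)_+$, where $\mathrm{dist}$ is hop distance from the group of $i$. Take $t=\min\{1,c\sigma D/\sqrt L\}/(4\mu^2)$, for a small constant $c$. On sampled blocks, the two matrices then differ by at most $c\sigma/\sqrt L$.

For an entry of rate $p$, let $\varphi_0,\varphi_1$ be its two Gaussian densities. Under hypothesis $k$, the adversary raises the probability of revealing the value $z$ to
$$\min\big\{1,\ p\max(\varphi_0(z),\varphi_1(z))/\varphi_k(z)\big\}.$$
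Since $p\le1/2$, the two revealed densities agree wherever $\varphi_0/\varphi_1\in[1/2,2]$. For small $c$, this region has probability $1-O(n^{-3})$ under both hypotheses. So the laws of the data are within total variation distance $O(1/n)$. □

## 4 Principal Component Regression

**Algorithm 2: PCR with blockwise observations**

1. Run Algorithm 1 to obtain $\hat M$.
2. Let $Z$ be the best rank-$r$ approximation of $\hat M$.
3. Return $\hat\beta=Z^+y$.

**Theorem 4.** *Under the assumptions of Theorem 1, with high probability over the covariate observations and the algorithm,*
$$\mathbb E_\epsilon\,\mathrm{MSE}(\hat\beta)\le\frac{4\gamma^2r}{n}+\frac{\Lambda\sigma^2\|\beta^*\|^2}{n}\sum_{i,j}R_{ij}.$$

### 4.1 Proof of Theorem 4

Put $\Delta=M^*-Z$. By Theorem 1,
$$\|\Delta\|^2\le4\|\hat M-M^*\|_F^2\le\Lambda\sigma^2\sum_{i,j}R_{ij}\le\Lambda\eta n^2.$$
The $r$-th singular value of $M^*$ is at least $n/\mu^2$, so $\|\Delta\|\|Z^+\|\le1$. Hence $M^*Z^+$ has norm at most $2$ and rank at most $r$. Also,
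$$M^*Z^+M^*-M^*=ZZ^+\Delta+\Delta Z^+Z+\Delta Z^+\Delta-\Delta$$
has norm at most $4\|\Delta\|$. Finally,
$$M^*(\hat\beta-\beta^*)=(M^*Z^+M^*-M^*)\beta^*+M^*Z^+\epsilon.$$
Taking the expected squared norm over $\epsilon$ proves the theorem. □

## 5 Conclusion

For regular matrices observed in sufficiently dense blocks with Gaussian noise, effective resistance determines the error of each entry in every rank, up to factors polynomial in the regularity parameter. It also determines the largest tolerable noise, up to those factors and logarithms. Below that level, a polynomial time estimator attains the Cramér–Rao bound on all nondegenerate entries, whatever the block graph.

Our analysis needs the noise variance and sampling rates to be known, and we have not optimized the logarithmic factors. It does not cover blocks too sparse to be completed individually, or patterns with no group structure.
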